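# The Minimax Simulation Budget for Selection with Regression Metamodels on Partitioned Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression metamodel lets us select a good design without simulating every alternative, and sequential allocation rules aim to lower the cost further. We determine how much such rules can save in the worst case, for finitely many designs and normal noise of known variance.

The first result covers every linear regression metamodel. One static allocation serves all possible sets of feasible designs. We prove that for some feasible set every sequential procedure needs the same budget, up to a factor polylogarithmic in the number $p$ of parameters and an additive $O(p)$.

The second result needs no feasibility constraint and loses no logarithm. Consider polynomials of fixed degree $r\ge2$ on partitions that are grids in $d$ factors, with $e^{O(d)}$ designs in total. For large $d$, the minimax budget for selecting an $\varepsilon$-optimal design has exact order $\sum_h d^r(1+\sigma_h^2d/\varepsilon^2)$, where $\sigma_h^2$ is the noise variance in partition $h$. Static D-optimal designs attain it.

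**Keywords:** simulation; budget allocation; regression; minimax lower bounds

## 1 Introduction

Ranking and selection (R&S) procedures use a limited number of noisy simulation runs to choose among competing designs. Allocation rules such as Optimal Computing Budget Allocation [5] direct these runs to the designs that matter most for the choice. When the means follow a regression model, each run also informs us about designs that are never simulated [3,7].

Brantley, Lee, Chen and Xu [4] combine these ideas on a one-dimensional partitioned domain, with a quadratic model in each partition. In their experiments, sequential allocation saves 70–74% of the budget used by D-optimal designs. They close by noting that the number of factors remains an obstacle, and that better allocation will not remove it unaided. This raises a basic question. Can a sequential rule change the order of the budget that a metamodel requires?

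Work on linear bandits shows that it sometimes can. Maiti, Xu and Jamieson [13] prove that the minimax budget of static allocations is governed by a Gaussian width, a design criterion also used in [10]. They show that sequential sampling saves at most logarithmic factors for first-order models on cubes, balls and two combinatorial families. They also exhibit a union of balls on which it saves a polynomial factor. Their sequential lower bound for general domains is proportional to the number $p$ of parameters, and can fall below the static budget by a factor of order $p$. For certain low-rank polynomials of degree $r$ on a $d$-dimensional ball, Huang et al. [9] reduce the generic dimension factor $d^{r+1}$ to $d^r$ by sequential sampling.

We prove two lower bounds, both for finite design sets and normal noise.

i) For every linear metamodel, the Gaussian width also governs the *sequential* minimax budget, up to logarithmic factors and an additive $O(p)$, once the worst case includes the choice of a known feasible set (Theorem 2).

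ii) For full polynomial metamodels of fixed degree $r\ge2$ on grids in many factors, with $e^{O(d)}$ designs, static D-optimal designs are minimax optimal within a constant factor, even when all designs are feasible (Theorem 3). For quadratics with $\sigma\ge\varepsilon$, each partition costs order $\sigma^2d^3/\varepsilon^2$ runs, although it has only order $d^2$ parameters.

The upper bounds are standard; to our knowledge, the lower bounds are new. They concern the worst case, so they are consistent with the savings that [4] observes on particular responses.

Section 2 gives the problem setting. Sections 3 and 4 treat general and polynomial metamodels. Section 5 presents examples and Section 6 concludes. The lower bounds are proved in the appendices.

## 2 Problem Setting and Gaussian Framework

Let $X$ be a finite set of designs whose regression vectors $\phi(x)$ span $\mathbb R^p$. A run at $x$ returns
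$$y(x)+\sigma(x)e,\qquad y(x)=\langle\phi(x),\beta\rangle,$$
where $\beta$ is unknown, $\sigma(x)>0$ is known, and the errors $e$ are independent standard normal variables. On a partitioned domain, $\phi$ has one block of coordinates for each partition. Larger means are better.

A procedure is given a tolerance $\varepsilon>0$ and a nonempty feasible set $F\subseteq X$. It makes $T$ runs anywhere in $X$, sequentially and possibly at random, and returns $\hat x\in F$. The *minimax budget* $T(F)$ is the least $T$ for which some procedure satisfies
$$P\{y(\hat x)\ge\max_{F}y-\varepsilon\}\ge 3/4\quad\text{for every }\beta\in\mathbb R^p. \tag{1}$$
Computing time is unrestricted.

Our lower bounds use normal priors. A *scheme* makes a fixed number of observations $\langle a_t,\theta\rangle+e_t$ of a vector $\theta$. The vectors $a_t$ are bounded, and each is determined by earlier observations and independent auxiliary randomness. The *record* consists of the observations and that randomness. Let $P_S$ be the law of the record when $\theta\sim N(S,I)$, and put
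$$H_t=\sum_{i\le t}a_ia_i^\top,\qquad Q_t=I-(I+H_t)^{-1}.$$
Then $0\preceq Q_t\preceq I$ and $Q_t\preceq H_t$. We omit $t$ at the final time. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}AB$.

**Lemma 1** *If $\theta\sim N(0,I)$, its posterior at time $t$ is $N(\mu_t,I-Q_t)$, where $\mu_t=\mu_{t-1}+b_t\xi_t$. Here $b_t$ is determined by the past, $\xi_t$ is conditionally standard normal, and*
$$b_tb_t^\top=Q_t-Q_{t-1},\qquad |b_t|^2\le\min(1,|a_t|^2).$$
*The likelihood ratio of $P_S$ to $P_0$ at time $t$ is*
$$\ell_t(S)=\exp\big(\langle\mu_t,S\rangle-\tfrac12S^\top Q_tS\big). \tag{2}$$

*Proof:* With $\Sigma=I-Q_{t-1}$, the normal updating formula gives $b_t=\Sigma a_t/(1+a_t^\top\Sigma a_t)^{1/2}$. Equation (2) is the posterior expectation of $\exp(\langle\theta,S\rangle-|S|^2/2)$. ∎

## 3 Minimax Budget for General Metamodels

Let $\mathcal M$ be the convex hull of the matrices $\phi(x)\phi(x)^\top/\sigma(x)^2$, and let $Z=\phi(X)$. For $M\succ0$, $A\subseteq Z$ and a standard normal vector $g$, define
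$$\|z\|_M^2=z^\top M^{-1}z,\qquad w_M(A)=E\max_{z\in A}\langle z,M^{-1/2}g\rangle,\qquad w=\inf_{M\in\mathcal M,\ M\succ0}w_M(Z).$$
The width $w_M(A)$ decreases as $M$ increases in the Loewner order. The following procedure is essentially that of [10,13].

**Algorithm 1 (Static allocation)**

**INPUT:** A budget $T\ge180p$.

**ALLOCATE:** Choose $M\in\mathcal M$ with $w_M(Z)\le2w$. Choose $T$ runs whose total information matrix is at least $TM/2$. By the rounding theorem of [1], such runs exist for every $M\in\mathcal M$ when $T\ge180p$.

**SIMULATE:** Perform the runs and compute the weighted least squares estimate $\hat\beta$.

**SELECT:** Return a feasible design with the largest fitted mean.

**Theorem 2** *There is an absolute constant $c>0$ such that, for every model of Section 2 and every $\varepsilon>0$,*
$$\frac{c\,w^2}{\varepsilon^2\log^{13}(3p)}\ \le\ \max_{F\subseteq X}T(F)\ \le\ 180p+\Big\lceil\frac{128\,w^2}{\varepsilon^2}\Big\rceil .$$
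*Algorithm 1 attains the upper bound with runs that do not depend on $F$.*

*Proof:* Let $x^*$ be the best feasible design. The loss of Algorithm 1 is at most $\max_{z\in Z}\langle z-\phi(x^*),\hat\beta-\beta\rangle$, whose mean is at most $2w\sqrt{2/T}$. Markov's inequality gives the upper bound. For the lower bound, see Appendix A. ∎

The lower bound draws a hidden good design from a weakly correlated copy of $\beta$. The information matrix $Q$ of any sequential procedure is almost independent of that copy, so the procedure learns little about the hidden design. We then thin the domain at random, until the hidden design stands far above what the remaining feasible designs would attain by chance. One thinning works against all procedures at once, because a normal posterior has only $O(p^2)$ parameters.

## 4 Minimax Budget for Polynomial Metamodels

A polynomial model can express a difficult feasible set through its own coefficients. This removes both the maximum over $F$ and the logarithms.

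Let $X$ be the disjoint union of $m$ finite partitions $X_h\subset\mathbb R^d$, each written in its own coded units and containing $\{-1,1\}^d$. On $X_h$ the mean is an arbitrary polynomial of degree at most $r$, and the noise variance is $\sigma_h^2$. Put
$$B_h=d^r\,(1+\sigma_h^2d/\varepsilon^2).$$

**Theorem 3** *Fix $r$ and $\Lambda\ge1$. Suppose that one of the following holds:*

*(a) $r\ge2$, and every $X_h$ lies in $[-1,1]^d$;*

*(b) $r\ge4$, and every $X_h$ lies in the centered ball of radius $\Lambda\sqrt d$.*

*There are $c,C,d_0>0$, depending only on $r$ and $\Lambda$, such that for $d\ge d_0$,*
$$T(X)\ge c\sum_{h=1}^mB_h .$$
*If also $|X|\le e^{\Lambda d}$, then D-optimal designs with at most $CB_h$ runs in partition $h$, followed by least squares, satisfy (1).*

*Proof:* For the lower bound, see Appendix C. For the upper bound, let $p_h\le(d+1)^r$ be the dimension of the model on $X_h$. Take $T_h\ge2p_h$ runs $x_i$ that maximize the determinant of $G=\sum_i\phi(x_i)\phi(x_i)^\top$ in that block, and put $D(x,x')=\phi(x)^\top G^{-1}\phi(x')$. Replacing $x_i$ by $x$ cannot raise the determinant, so
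$$(1+D(x,x))(1-D(x_i,x_i))+D(x,x_i)^2\le1.$$
Summing over $i$ gives $D(x,x)\le p_h/(T_h-p_h+1)\le2p_h/T_h$. If also $T_h\ge16p_h\sigma_h^2\log(8|X|)/\varepsilon^2$, a union bound shows that all fitted means are within $\varepsilon/2$ of the true means with probability at least $3/4$. ∎

## 5 Examples

### 5.1 Independent designs

For $p\ge2$ unrelated designs with unit variance, $w^2$ has order $p\log p$. Median elimination [6] needs only $O(p/\varepsilon^2)$ runs for every $F$ when $\varepsilon\le1$. Some logarithmic factor is therefore necessary in Theorem 2.

### 5.2 A union of balls

The example in [13] has $m$ unit balls in orthogonal $d$-dimensional subspaces, with a linear mean and unit variance. Static allocation needs order $md^2/\varepsilon^2$ runs. Their sequential procedure needs $(md+d^2)/\varepsilon^2$ up to logarithms, because it can estimate the best value in a ball without locating the best design.

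Appendix A needs only the candidates to be finite; runs may be allowed on any compact set. Take a $1/2$-net of each ball as the candidates, which changes $w$ by at most a factor of two. We obtain a feasible set on which every procedure again needs $md^2/\varepsilon^2$ runs, up to logarithms.

### 5.3 Quadratic models on grids

Take $m\le2^d$ partitions, each a grid with a fixed number of levels per factor, and a common $\sigma\ge\varepsilon$. By Theorem 3, the minimax budget has order $m\sigma^2d^3/\varepsilon^2$. It is attained by equal allocation between partitions and D-optimal allocation within them. This is the many-factor version of the D-optimal benchmark in [4].

## 6 Conclusions

For any linear metamodel on a finite domain, static allocation is nearly minimax when the worst case includes known feasibility constraints and the budget exceeds order $p$. For full polynomials on the grids of Theorem 3, it is minimax within a constant factor without constraints. In these settings, savings of a larger order require further assumptions on the response or the feasible set.

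We have not determined the best power of the logarithm in Theorem 2. Theorem 3 also does not cover degrees two and three on spherical partitions.

## References

1. Allen-Zhu Z, Li Y, Singh A, Wang Y. Near-optimal discrete optimization for experimental design: a regret minimization approach. Mathematical Programming. 2021; 186:439–478.
2. Boucheron S, Lugosi G, Massart P. Concentration Inequalities. Oxford University Press; 2013.
3. Brantley MW, Lee LH, Chen CH, Chen A. Efficient simulation budget allocation with regression. IIE Transactions. 2013; 45:291–308.
4. Brantley MW, Lee LH, Chen CH, Xu J. An efficient simulation budget allocation method incorporating regression for partitioned domains. Automatica. 2014; 50:1391–1400.
5. Chen CH, Lin J, Yücesan E, Chick SE. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. Discrete Event Dynamic Systems. 2000; 10:251–270.
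6. Even-Dar E, Mannor S, Mansour Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. Journal of Machine Learning Research. 2006; 7:1079–1105.
7. Gao F, Shi Z, Gao S, Xiao H. Efficient simulation budget allocation for subset selection using regression metamodels. arXiv:1904.10639; 2019.
8. Han TS, Verdú S. Approximation theory of output statistics. IEEE Transactions on Information Theory. 1993; 39:752–772.
9. Huang B, Huang K, Kakade SM, Lee JD, Lei Q, Wang R, Yang J. Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518; 2021.
10. Katz-Samuels J, Jain L, Karnin Z, Jamieson K. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. NeurIPS; 2020.
11. Kunisky D, Wein AS, Bandeira AS. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636; 2019.
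12. Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields. 1999; 113:221–253.
13. Maiti A, Xu Y, Jamieson K. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663; 2026.
14. Mossel E, Shpilka A, Trevisan L. On ε-biased generators in NC⁰. Random Structures & Algorithms. 2006; 29:56–81.
15. Simchowitz M, El Alaoui A, Recht B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC; 2018.
16. Tropp JA. Freedman's inequality for matrix martingales. Electronic Communications in Probability. 2011; 16:262–270.
17. Vershynin R. High-Dimensional Probability. Cambridge University Press; 2018.

## A Proof of the General Lower Bound

*Proof of Theorem 2:* The proof uses Lemmas 4–6 of Appendix B. We may assume $|Z|\ge2$. Fix $z_0\in Z$ and put
$$L=\log(3p),\qquad \rho=\inf_{M\in\mathcal M,\ M\succ0}\ \max_{z\in Z}\|z-z_0\|_M .$$
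Averaging two nearly optimal matrices gives a positive definite $M_0\in\mathcal M$ with
$$w_{M_0}(Z)\le2w,\qquad \max_z\|z-z_0\|_{M_0}\le2\rho. \tag{A.1}$$
Let $c_1$ be a sufficiently small absolute constant, and put $B=c_1^3w^2/L^{13}$. In Appendices A and B, $c$ and $C$ denote positive absolute constants that do not depend on $c_1$. We consider two cases.

**Case 1: $\rho^2>B$.**

Apply Lemma 4 to the functions $N\mapsto\|z-z_0\|_N^2$. Replacing $\phi$ by $N^{-1/2}\phi$, we may take the minimizer to be $N=I$. We obtain a random difference $\zeta=z-z_0$ of constant length such that $E\,\zeta^\top M\zeta\le|\zeta|^2$ for all $M\in\mathcal M$. Since $N/2\in\mathcal M$, we have $|\zeta|^2\ge\rho^2/2$.

Take $\beta=\pm3\varepsilon\zeta/|\zeta|^2$ with a random sign. No design is $\varepsilon$-optimal for both signs. The divergence of the law at $0$ from the law at $\beta$ is on average at most $9\varepsilon^2T/\rho^2$. By Pinsker's inequality, the average success probability is at most $1/2+(9\varepsilon^2T/2\rho^2)^{1/2}$. Hence $T(X)\ge B/(72\varepsilon^2)$.

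**Case 2: $\rho^2\le B$.**

We construct $F$ with $T(F)>B/\varepsilon^2$.

*Step 1: Choice of scale.* Take the families $\mathcal A_k$, $k\in\mathcal K$, of Lemma 5. Let $N_k$ attain
$$u_k=\min_{N\in M_0+\mathcal M}\ \max_{A\in\mathcal A_k}w_N(A).$$
The average $\bar N$ of the $N_k$ satisfies $\bar N\succeq N_k/|\mathcal K|$ and $w_{\bar N}(Z)\ge w/\sqrt2$. Lemma 5 at $\bar N$ therefore gives a $k$ with
$$u:=u_k\ge c\,w/L^{3/2}.$$
Fix this $k$, write $\delta=\delta_k$, and set $s=100k/u$ and $\lambda=c_1L^{-7/2}$. Then
$$\rho^2\le B\le Cc_1(\lambda u)^2/L^3,\qquad s^2\delta^2\le CkL^3. \tag{A.2}$$

*Step 2: A prior with a hidden design.* For $A\in\mathcal A_k$, let
$$f_A(N)=s^{-1}E\log\sum_{z\in A}\exp\big(s\langle z,N^{-1/2}g\rangle\big).$$
Then $w_N(A)\le f_A(N)\le w_N(A)+u/100$. Minimize $\max_Af_A$ over $M_0+\mathcal M$, and change coordinates so that the minimizer is $I$. Each maximizing set has $0.99u\le w_I(A)\le1.01u$. Since $I\succeq M_0$, these sets have Euclidean diameter at most $\delta$, and $|z-z_0|\le2\rho$ on $Z$.

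For $v\in A$, define probabilities $\pi_A(v\mid g)\propto e^{s\langle v,g\rangle}$. Gaussian integration by parts shows that the gradient of $f_A$ at $I$ is $-\Gamma_A/2$, where
$$\Gamma_A=s\,E\operatorname{Cov}(v\mid g),\qquad \operatorname{tr}\Gamma_A=E\langle v,g\rangle\le2u.$$
Lemma 4 gives a distribution $\nu$ on at most $2p^2$ maximizing sets such that $\Gamma=E_\nu\Gamma_A$ satisfies
$$\langle\Gamma,M\rangle\le\operatorname{tr}\Gamma\le2u\quad\text{for all }M\in\mathcal M. \tag{A.3}$$

Draw $A\sim\nu$. Independently, draw standard normal vectors $\theta$ and $g$, and set $\theta'=\lambda\theta+\sqrt{1-\lambda^2}\,g$. Then draw $v\sim\pi_A(\cdot\mid\theta')$. We call $j=(A,v)$ the *label*. We claim that
$$P\{\langle v-z_0,\theta\rangle\ge\lambda u/2\}\ge1-10^{-4}. \tag{A.4}$$
With probability at least $1-e^{-20}$, the value $\langle v-z_0,\theta'\rangle$ is within $(k+20)/s\le0.21u$ of its maximum over $A$. Given $A$, that maximum has mean at least $0.99u$ and standard deviation at most $2\rho$. The vector $\theta-\lambda\theta'$ is independent of $(v,\theta')$, so it contributes a centered term with standard deviation at most $2\rho$. Chebyshev's inequality and (A.2) now give (A.4).

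*Step 3: Little is learned about the label.* Put $\beta=\alpha\theta$, where $\alpha=8\varepsilon/(\lambda u)$. Run any procedure with $T\le B/\varepsilon^2$, for any feasible set. Append one observation with vector $10\alpha(\phi(\hat x)-z_0)/\varepsilon$. It measures $\langle\phi(\hat x)-z_0,\beta\rangle$ with standard deviation $\varepsilon/10$. Together these observations form a scheme for $\theta$.

By (A.1), $(z-z_0)(z-z_0)^\top\preceq4\rho^2M_0$ for all $z\in Z$. Thus (A.2) and (A.3) give
$$\langle EH,\Gamma\rangle\le C\alpha^2u\,(T+\rho^2/\varepsilon^2)\le Cc_1u/L^3 .$$
Apply Lemma 6 conditionally on $A$, which is independent of the record. There we have $EJ=s\Gamma_A$ and $\kappa=s\delta$. Averaging over $A$ bounds the mutual information between label and record by
$$\mathcal I_0:=Cc_1\lambda^2k/L^3. \tag{A.5}$$
This bound does not depend on the procedure or the feasible set.

*Step 4: Thinning.* This step is a version of soft covering [8] that is uniform over sequential procedures. By Lemma 1, the law of the record given $j=(A,v)$ has the following density with respect to $P_0$:
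$$G_j(\eta,V)=\frac{E_g\,\pi_A(v\mid\eta+Vg)}{E_g\,\pi_A(v\mid g)},\qquad \eta=\lambda\mu,\quad V=(I-\lambda^2Q)^{1/2}.$$
The functions $G_j$ do not depend on the procedure, and their mean over labels is identically one.

Let $\mathcal D=\{(\eta,V):|\eta|\le10\sqrt p,\ \|V\|_{\rm op}\le1\}$. The record lies in $\mathcal D$ with $P_0$-probability at least $0.99$. The function $\log G_j$ is $\kappa$-Lipschitz in $\eta$. Its gradient in $V$ has Frobenius norm at most $\kappa\tilde E|g|$, where $\tilde E$ refers to the normal law reweighted by $\pi_A(v\mid\eta+Vg)$. Integration by parts gives $\tilde E|g|^2\le p+\kappa\tilde E|g|$, so $\tilde E|g|\le\sqrt p+\kappa$.

By (A.2) and Lemma 5, $\kappa$ is bounded by a polynomial in $p$. Hence $\mathcal D$ has a net of at most $\exp(Cp^2L)$ points such that passing to the nearest net point changes every $\log G_j$ by at most $0.01$.

Put $b=100(\mathcal I_0+1)$, and draw $n=\lceil Ce^{2b}p^2L\rceil$ independent labels $j_1,\dots,j_n$. Apply Hoeffding's inequality to $\min(G_j,e^b)$ at each net point. With probability at least $0.99$,
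$$\frac1n\sum_iG_{j_i}\ \ge\ E_j\min(G_j,e^b)-0.03\quad\text{throughout }\mathcal D. \tag{A.6}$$

Define the *planted prior* by choosing one of these labels uniformly and then drawing $\theta$ from its conditional law given that label. By (A.4) and Markov's inequality, with probability at least $0.99$ the sample also satisfies
$$P_{\rm pl}\{\langle v-z_0,\beta\rangle\ge4\varepsilon\}\ge0.99. \tag{A.7}$$
Fix a sample satisfying (A.6) and (A.7). Let $F$ consist of the designs whose regression vectors are among the sampled $v$.

Consider any scheme from Step 3. Under the joint law of Step 2, (A.5) implies $E(\log G_j)_+\le\mathcal I_0+1$. Therefore
$$1-E_0E_j\min(G_j,e^b)\le P\{G_j>e^b\}\le0.01.$$
Together with (A.6), this bounds the total variation distance between the two laws of the record:
$$\|P_{\rm pl}-P_0\|_{\rm TV}=E_0\Big(1-\frac1n\sum_iG_{j_i}\Big)_+\le0.05. \tag{A.8}$$

*Step 5: Selection would distinguish the priors.* Fix $z_A\in A$ for each set in the support of $\nu$, and write $v-z_0=(v-z_A)+(z_A-z_0)$. On the sample, the first term takes at most $n$ values, each of length at most $\min(\delta,4\rho)$. The second takes at most $2p^2$ values, each of length at most $2\rho$. Also $\log n\le C(\mathcal I_0+L)$. Thus, when $\theta\sim N(0,I)$, with probability at least $0.99$,
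$$\max_{x\in F}\langle\phi(x)-z_0,\beta\rangle\le C\alpha\big(\delta\sqrt{\mathcal I_0}+\rho\sqrt L\big)\le C\sqrt{c_1}\,\alpha\lambda u\le\varepsilon .$$

Suppose a procedure with $T\le B/\varepsilon^2$ satisfies (1) for $F$. Its appended measurement exceeds $2\varepsilon$ with probability at most $0.02$ under $P_0$. By (A.7), it does so with probability at least $0.73$ under $P_{\rm pl}$. This contradicts (A.8). ∎

## B Allocation and Information Lemmas

**Lemma 4** *Let $N$ minimize the maximum of finitely many continuously differentiable functions $f_i$ over $M_0+\mathcal M$. Suppose their gradients at $N$ are $-\Gamma_i$, with $\Gamma_i\succeq0$. Then some convex combination $\Gamma$ of at most $2p^2$ of the $\Gamma_i$, all with maximizing indices, satisfies $\langle\Gamma,M\rangle\le\langle\Gamma,N\rangle$ for every $M\in\mathcal M$.*

*Proof:* For each $M\in\mathcal M$, optimality gives a maximizing index with $\langle\Gamma_i,M_0+M-N\rangle\le0$. By the minimax theorem, one convex combination satisfies this for all $M$. Drop the nonnegative term $\langle\Gamma,M_0\rangle$ and apply Carathéodory's theorem. ∎

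**Lemma 5** *For a suitable absolute constant $C_1$, let $\mathcal K$ consist of $1,2,4,\dots$ up to $C_1p^2L^2$, so that $|\mathcal K|\le CL$. Let $\mathcal A_k$ consist of the nonempty subsets of $Z$ with at most $e^k$ points and $\|\cdot\|_{M_0}$-diameter at most $\delta_k=C_1w/\sqrt k$. For every $N\succ0$, there are $k\in\mathcal K$ and $A\in\mathcal A_k$ with $w_N(A)\ge c\,w_N(Z)/L$.*

*Proof:* We use the two-sided Sudakov inequality [17, Theorem 8.1.13]. It states that the Gaussian width of a bounded subset of $\mathbb R^p$ lies between $c$ and $CL$ times the supremum of $\tau\sqrt{\log n}$ over its $\tau$-separated subsets of $n$ points.

Choose $n\ge2$ points of $Z$ that are $\tau$-separated in $\|\cdot\|_N$, with $\tau\sqrt{\log n}\ge c\,w_N(Z)/L$. The diameter of $Z$ in this norm is at most $Cw_N(Z)$. A volume comparison gives $\log n\le p\log(1+CL\sqrt{\log n})$, so $\log n\le Cp^2L^2$. We can therefore choose $k\in\mathcal K$ with $\log n\le k\le2\log n$.

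By (A.1) and the lower Sudakov bound, at most $\sqrt n$ sets of $\|\cdot\|_{M_0}$-diameter $\delta_k$ cover $Z$. One of them contains at least $\sqrt n$ of the chosen points. Let $A$ consist of those points, and apply the lower Sudakov bound in $\|\cdot\|_N$. ∎

**Lemma 6** *Let a scheme observe $\theta\sim N(0,I_p)$. Put $\theta'=\lambda\theta+\sqrt{1-\lambda^2}\,g$, where $0<\lambda^2\le1/2$ and $g$ is an independent standard normal vector. Using independent randomness, draw $v$ from a finite set with smooth positive probabilities $\pi(v\mid\theta')$ that satisfy $|\nabla\log\pi|\le\kappa$. Put $J(\theta')=\sum_v\nabla\pi\nabla\pi^\top/\pi$. The mutual information between $v$ and the record is at most*
$$\frac{\lambda^2}{2}\Big(\langle EH,EJ\rangle+4\lambda\sqrt L\;E\operatorname{tr}J+\lambda\kappa^2e^{-3L}\Big).$$

*Proof:* At time $t$, the posterior of $\theta'$ is $N(\lambda\mu_t,I-\lambda^2Q_t)$. Let $\pi_t(v)$ be the posterior probability of $v$. Given the past, it is a function of $\xi_t$ whose derivative is the posterior mean of $\lambda\langle b_t,\nabla\pi(v\mid\theta')\rangle$.

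The Gaussian logarithmic Sobolev inequality [2] states that $Ef\log f-Ef\log Ef\le\frac12E(f'^2/f)$. Apply it to $\pi_t(v)$, use the Cauchy–Schwarz inequality, and sum over $v$. The information gained at time $t$ is then at most $\frac12\lambda^2E\,b_t^\top J(\theta')b_t$. Summing over $t$ bounds the total by
$$\tfrac12\lambda^2\,E\big\langle E[Q\mid\theta'],\,J(\theta')\big\rangle. \tag{B.1}$$

We next compare $E[Q\mid\theta']$ with $EQ$, using the trace exponential method for matrix martingales [16]. Realize $\theta=U_1$ and $\lambda\theta'=U_{\lambda^2}$ for a standard Brownian motion $U$. Put $\bar Q(\theta)=E[Q\mid\theta]$ and $R_t=E[\bar Q(U_1)\mid U_t]$. Then $R_0=EQ$, $R_{\lambda^2}=E[Q\mid\theta']$, and $dR_t=\sum_iR_{t,i}\,dU_{t,i}$, where
$$R_{t,i}=(1-t)^{-1}E\big[\bar Q(U_1)(U_1-U_t)_i\mid U_t\big].$$
For a unit vector $e$ and $t\le1/2$, Bessel's inequality and $\|\bar Q\|_{\rm op}\le1$ give $\sum_i|R_{t,i}e|^2\le2$. Hence $\sum_iR_{t,i}^2\preceq2I$.

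The second derivative of $\operatorname{tr}\exp$ at a symmetric matrix $Y$, in direction $\Delta$, is at most $\operatorname{tr}(e^Y\Delta^2)$. Itô's formula and Gronwall's inequality therefore give
$$E\operatorname{tr}\exp\big(\gamma(R_{\lambda^2}-R_0)\big)\le p\,e^{\gamma^2\lambda^2}\qquad(\gamma>0).$$
So the largest eigenvalue $\omega$ of $R_{\lambda^2}-R_0$ satisfies $P\{\omega>x\}\le p\,e^{-x^2/4\lambda^2}$. Integrating gives $E(\omega-4\lambda\sqrt L)_+\le\lambda e^{-3L}$. To finish, insert $E[Q\mid\theta']\preceq EH+\omega I$ in (B.1) and use $\operatorname{tr}J\le\kappa^2$. ∎

## C Proof of the Polynomial Lower Bound

Constants may now depend on $r$ and $\Lambda$. Put $n=\lfloor d/4\rfloor$ and $D=\binom nr$. Let $\psi(x)\in\mathbb R^D$ list the products of $r$ distinct coordinates among the first $n$. For $v\in\{-1,1\}^n$, put
$$S_v=\lambda\sqrt{n/D}\;\psi(v).$$
The next lemma combines moment matching [12], truncated likelihood ratios for adaptive queries [15], and the low-degree second moment formula [11].

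**Lemma 7** *For each $r\ge2$ there is $\lambda\in(0,1)$ with the following property. Let $j\le n$ be integers with $j/n$ bounded away from zero. Let the coordinates of $v$ be $2rj$-wise independent uniform signs. For large $n$, every scheme in $\mathbb R^D$ that always has $\operatorname{tr}Q\le jD/n$ satisfies*
$$\|E_vP_{S_v}-P_0\|_{\rm TV}\le0.1 .$$

*Proof:* Write $q=S_v^\top QS_v$. In this proof, $E_0$ also averages over $v$, taken independent of the record.

*A tail bound.* Fix $Q$, and put $f(x)=\sqrt{n/D}\,|Q^{1/2}\psi(x)|$. For fully independent signs, $Ef^2=(n/D)\operatorname{tr}Q\le j$. On $[-1,1]^n$, the function $f$ is a supremum of polynomials whose gradients have norm at most $C$ and whose Hessians have operator norm at most $C/\sqrt n$. Hence $f(x)+C|x|^2/\sqrt n$ is convex with a bounded Lipschitz constant. On the vertices it differs from $f$ by a constant.

Convex Lipschitz functions of independent signs have subgaussian upper tails about their means [2]. It follows that $Ef^{2j}\le(Cj)^j$, with $C$ depending only on $r$. Since $f^{2j}$ is a polynomial of degree $2rj$, the same bound holds for $v$. For small $\lambda$, Markov's inequality gives
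$$P\{q\ge tj/4\}\le(et)^{-j}\qquad(t\ge1) \tag{C.1}$$
for each fixed $Q$, and hence under $E_0$.

*Polynomial approximation.* Let $\tilde\ell(v)$ be the Taylor polynomial of degree $j$ of $z\mapsto\ell(zS_v)$ at zero, evaluated at $z=1$. By (2), for complex $z$,
$$|\ell(zS_v)|=\ell(\operatorname{Re}z\,S_v)\,e^{(\operatorname{Im}z)^2q/2},\qquad |\ell(zS_v)|^2=\ell(2\operatorname{Re}z\,S_v)\,e^{|z|^2q}. \tag{C.2}$$
We show that $E_0|\ell(S_v)-\tilde\ell(v)|\to0$ by bounding three terms.

First, on $\{q<j/4\}$, Cauchy's formula on $|z|=2$ bounds the expected remainder by $2^{-j}e^{j/2}$.

Second, we bound $E_0[\ell(S_v);\,q\ge j/4]$. An observation with vector $a$ can be split into $N$ independent observations with vector $a/\sqrt N$, without changing the final $Q$ or $\ell$. We may thus assume that $S_v^\top Q_tS_v$ has increments at most $j/4$. Stop when it first reaches $j/4$. By (C.2), the stopped likelihood ratio has second moment at most $e^{j/2}$. Optional stopping, the Cauchy–Schwarz inequality and (C.1) bound this term by $e^{-j/4}$.

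Third, consider the event $\{tj/4\le q<tj/2\}$ for $t=1,2,4,\dots$. Cauchy's formula on $|z|=t^{-1/2}$, together with (C.1) and (C.2), bounds the expectation of $|\tilde\ell(v)|$ on this event by
$$(j+1)\,t^{j/2}e^{j/4}(et)^{-j/2}=(j+1)e^{-j/4}.$$
Only boundedly many $t$ occur, because $q\le\lambda^2n$. All three terms therefore tend to zero.

*The polynomial part.* The ratio $\ell(zS)$ is the posterior expectation of $\exp(z\langle\theta,S\rangle-z^2|S|^2/2)$. Jensen's inequality and the orthogonality of Hermite polynomials give
$$E_0\big(E_v\tilde\ell(v)-1\big)^2\le\sum_{i=1}^j\frac{E\langle S_v,S_{v'}\rangle^i}{i!}, \tag{C.3}$$
where $v'$ is an independent copy of $v$. Each term has degree at most $rj$ in either vector, so we may take all signs to be independent.

Put $R=\langle v,v'\rangle$. The inner product $\langle\psi(v),\psi(v')\rangle$ is the coefficient of $z^r$ in $\prod_i(1+zv_iv_i')$. This product has modulus at most $\exp(|z||R|+n|z|^2/2)$, so Cauchy's formula bounds the coefficient by $C(|R|+\sqrt n)^r$. Since $r\ge2$ and $|R|\le n$,
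$$|\langle S_v,S_{v'}\rangle|\le C\lambda^2(1+R^2/n).$$
As $R/\sqrt n$ is subgaussian, (C.3) is at most $0.01$ for small $\lambda$. The total variation distance is therefore at most $0.05+o(1)$. ∎

*Proof of Theorem 3:*

*Step 1: A small set with independent coordinates.* We use a sparse parity construction, as in [14]. Put $\gamma=\lambda^2/60$ and take $s=\lceil\gamma n\rceil$ uniform seed signs. Let each $v_i$, $i\le n$, be the product of four seeds whose indices are chosen independently and uniformly.

The product of $t$ specified coordinates is unbiased unless each seed occurs in it an even number of times. Over the choice of indices, that exception has probability at most $(4t-1)!!/s^{2t}\le(4t/s)^{2t}$. Moreover,
$$\sum_{1\le t\le\gamma^2n/200}\binom nt\Big(\frac{4t}s\Big)^{2t}\le\sum_{t\ge1}\Big(\frac{16e}{200}\Big)^t<1 .$$
Some choice of indices therefore makes $v$ a vector of $2rj$-wise independent uniform signs, where $j=\lfloor\gamma^2n/(400r)\rfloor$. Fix that choice. The set $\mathcal V$ of possible $v$ has at most $2^s$ elements.

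*Step 2: The model encodes $\mathcal V$.* Assign $n$ factors to $v$, $s$ factors to the seeds, and two auxiliary factors to each $i\le n$. This uses at most $d$ factors. Associate the bit $(1-x_l)/2$ with factor $l$. Let $R_i(x)$ be the sum of the bits of $v_i$ and its four seeds, minus twice the sum of its two auxiliary bits. Each $R_i$ is affine. Define
$$\Pi(x)=\sum_{i\le n}R_i(x)^2+\begin{cases}\sum_{l\le d}(1-x_l^2)&\text{in case (a)},\\[2pt] \sum_{l\le d}(1-x_l^2)^2&\text{in case (b)}.\end{cases}$$
Then $\Pi$ has degree at most $r$ and is nonnegative on every $X_h$. Its zeros are vertices whose first $n$ coordinates lie in $\mathcal V$, and every element of $\mathcal V$ extends to a zero.

On partition $h$, consider the response
$$y(x)=\frac{5\varepsilon}{\lambda\sqrt{nD}}\langle\psi(x),\theta_h\rangle-M\,\Pi(x).$$
Call $\theta_h$ *regular* if $y\le\varepsilon$ on $X_h$ and $y\ge-\varepsilon$ on the zeros of $\Pi$. For standard normal $\theta_h$,
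$$\max_{v\in\mathcal V}\frac{|\langle\psi(v),\theta_h\rangle|}{\sqrt{nD}}\le\sqrt{2s/n}\le\lambda/5$$
with probability tending to one. Since $X$ is finite, we can fix $M$ so large that, for each $h$, regularity has probability at least $0.99$. Adding $S_v$ to a regular $\theta_h$ creates a design with mean at least $4\varepsilon$.

*Step 3: Between partition allocations.* Suppose a procedure satisfies (1) with $T\le(c_2/100)\sum_hB_h$, where $c_2$ is a small constant. Draw all $\theta_h$ independently from the standard normal law conditioned on regularity. Some partition $h$ then receives at most $c_2B_h/100$ runs in expectation.

Keep this prior on the other partitions, and regard their responses as auxiliary randomness. In partition $h$, compare the null prior $N(0,I)$ with the planted prior $N(S_v,I)$. Under the null prior, the procedure requests more than $c_2B_h$ runs there with probability at most $0.02$.

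Now define a test.

- If the procedure requests more than $c_2B_h$ runs in partition $h$, stop and declare "planted".
- If it finishes and selects $\hat x\in X_h$, measure $y(\hat x)$ once with standard deviation $\varepsilon/10$. Declare "planted" if the result exceeds $2\varepsilon$.
- In every other case, declare "null".

Under the null prior, the test declares "planted" with probability at most $0.04$. Under the planted prior, $\theta_h-S_v$ is regular with probability at least $0.99$. On that event, every $\varepsilon$-optimal design lies in $X_h$ and has mean at least $3\varepsilon$. The test therefore declares "planted" with probability at least $0.73$.

After the known penalty is subtracted, this test is a scheme for $\theta_h$. Maclaurin's inequality gives $|\psi(x)|^2\le D(|x|^2/n)^r\le CD$, so each run has $|a_t|^2\le C\varepsilon^2/(\sigma_h^2d)$. The final measurement adds at most one to $\operatorname{tr}Q$. By Lemma 1, for small $c_2$ and large $d$,
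$$\operatorname{tr}Q\le1+c_2B_h\min\Big(1,\frac{C\varepsilon^2}{\sigma_h^2d}\Big)\le1+Cc_2d^r\le\frac{jD}{n}.$$
Lemma 7 now says that the two probabilities of declaring "planted" differ by at most $0.1$, a contradiction. ∎
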